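# Stability of time stepping for nonsmooth dynamics with a truncated cone complementarity iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** Large multibody simulations stop the contact solver after a fixed number $r$ of sweeps. This work asks whether the time-stepping scheme of Anitescu and Tasora then remains stable as the time step tends to zero. For smooth constraints and a standard bound on the relaxation parameters, Jacobi sweeps started from zero are proved to be stable for every $r$ and all friction coefficients, even in jammed configurations. They obey the energy inequality of a penalty model with stiffness proportional to $r$, and a momentum variant attains the optimal order $r^2$. In contrast, for every $r$, forward and symmetric Gauss–Seidel sweeps blow up on a suitable single body with two contacts and a pointed friction cone. Warm-started Jacobi sweeps blow up on ill-conditioned jointed systems. If the friction cone is uniformly pointed with constant $\kappa$, a computable stopping test and a safeguard on the warm start restore stability with $O(\kappa)$ sweeps per step. The unstable examples have $r$ as large as a constant multiple of $\kappa$.

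**Keywords** Iterative methods · cone complementarity problems · early termination · stability · contacts · multibody

## 1 Introduction

Time-stepping methods for rigid bodies with contact and friction solve a complementarity problem at each step. With many contacts, an accurate solution is too expensive. Anitescu and Tasora [3] introduced a projected block iteration for the cone complementarity problem (CCP) of the scheme in [1], and they obtained linear cost per step by limiting the number of sweeps.

The supporting theory does not cover this use. The velocity bounds in [1,2] assume that each subproblem is solved exactly, and the convergence theorems in [3] concern infinitely many sweeps on one subproblem. In a simulation the two processes are coupled. An unfinished solve leaves a penetration, which is divided by the time step $h$ and passed to the next subproblem. The gain of this feedback does not decrease with $h$. We therefore ask: *which versions of the iteration give a stable integrator when they are cut off?*

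Several effects of truncation are known. Unger et al. [16] showed that it makes a chain of rigid particles behave elastically in the contact dynamics method. Tonge et al. [15] used a Jacobi-type solver to remove the jitter of truncated Gauss–Seidel. Warm starts [17], Nesterov momentum [13], and small steps with one sweep each [12] have been assessed by experiment, and Drumwright [6] obtained a stable method from a compliant constraint model. In optimization, a Gauss–Seidel sweep inside an outer multiplier iteration can diverge [5]. We know of no earlier stability theorem for the truncated CCP scheme.

The iteration of [3] offers Jacobi, forward Gauss–Seidel, and symmetric Gauss–Seidel sweeps, each with a cold or a warm start. We show that, for any fixed $r$, exactly one of these six choices is stable on all smooth systems of contacts and joints. It is cold-started Jacobi, with suitably bounded relaxation parameters (Corollary 1 and Theorems 4 and 5). The Gauss–Seidel counterexamples use the parameters proposed in [3] and satisfy its convergence assumptions.

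The positive results rest on one inequality, which can be checked at the cost of a sweep (Theorem 1). It leads to an accelerated solver with the same stability (Theorem 2), and to a stopping rule for the other five choices when the friction cone is pointed (Theorem 3).

## 2 Truncated Time-Stepping Scheme

### 2.1 System representation

The position $q$ and velocity $v$ are related by $\dot q=\Gamma(q)v$. As in [3], the mass matrix is constant, and we choose velocity coordinates in which it is the identity. The applied and gyroscopic forces sum to $f_t(t,q,v)$. There are finitely many constraints, of two kinds.

- A *contact* $\Phi^i(q)\ge0$ has a matrix $D^i=[D_n^i,D_u^i,D_v^i]$ of normal and tangential directions. Its impulse lies in the cone $\Upsilon^i=\{\gamma_n\ge0,\ (\gamma_u^2+\gamma_v^2)^{1/2}\le\mu^i\gamma_n\}$.
- A scalar *joint* $\Phi^i(q)=0$ has $D^i=D^i_n$ and $\Upsilon^i=\mathbb R$.

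In both cases $D_n^i=\Gamma^T\nabla\Phi^i$. The *violation* $\varphi^i$ is $\max(-\Phi^i,0)$ for a contact and $|\Phi^i|$ for a joint.

The active set consists of the joints and the contacts with $\Phi^i\le\epsilon$, where $\epsilon>0$ is fixed. We collect their matrices in $D$ and write $\Upsilon$ for the product of their cones. Its dual cone is $\Upsilon^*$, and $\Pi$ is the projection onto $\Upsilon$.

### 2.2 Time step and sweeps

At step $l$, evaluate the data at $(lh,q^l,v^l)$. Let $b$ have normal components $\Phi^i(q^l)/h$ and zero tangential components, and put
$$\tilde v=v^l+hf_t,\qquad N=D^TD,\qquad d=b+D^T\tilde v .$$
The CCP is the optimality condition for minimizing $f(\gamma)=\frac12\gamma^TN\gamma+d^T\gamma$ over $\Upsilon$. The solver returns some $\gamma=\gamma^{l+1}\in\Upsilon$, and the step is completed by
$$v^{l+1}=\tilde v+D\gamma,\qquad q^{l+1}=q^l+h\Gamma(q^l)v^{l+1}. \tag{1}$$
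The *residual* of $\gamma$ is $s=N\gamma+d=b+D^Tv^{l+1}$.

A sweep is the iteration of [3], with the averaging parameter equal to one as in the computations there:
$$\gamma^+=\Pi\big(\gamma-\Theta(N\gamma+d+K(\gamma^+-\gamma))\big),\qquad \Theta=\operatorname{diag}(\theta_iI),\quad\theta_i>0. \tag{2}$$
A *Jacobi* sweep has $K=0$. A *forward* sweep takes for $K$ the strictly lower block triangle of $N$. A *symmetric* sweep is a forward sweep followed by one with $K^T$. A *cold* start begins at $0$, and a *warm* start at the previous impulse. The choice proposed in [3] is the *trace rule* $\theta_i=3\omega/\operatorname{Trace}(N_{ii})$, used there with $\omega=1$.

### 2.3 Stability and pointedness

We measure the total violation by
$$P(q)=\frac1h\Big(\sum_i\theta_i\,\varphi^i(q)^2\Big)^{1/2}.$$
The scheme is *stable* if for every $V$ there are positive $t_{\rm end}$, $h_0$, and $V'$ such that, for $h\le h_0$,
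$$|v^0|+P(q^0)+|\gamma^0|\le V\quad\Longrightarrow\quad |v^l|+P(q^l)\le V'\ \text{ whenever } lh\le t_{\rm end}.$$
The scheme *blows up* if there is a sequence of runs with $h\to0$ and $|v^0|+P(q^0)+|\gamma^0|\to0$ in which $|v^l|\to\infty$ at times $lh\to0$. A scheme that blows up is not stable.

The friction cone is *pointed* if no nonzero $\gamma\in\Upsilon$ has $D\gamma=0$. This is the hypothesis of [3, Corollary 1]. It is equivalent to the finiteness of
$$\kappa=\sup_{0\ne\gamma\in\Upsilon}\frac{\gamma^T\Theta^{-1}\gamma}{|D\gamma|^2}.$$

## 3 Stability Theory of the Truncated Method

In this section we replace $D,b,d,\gamma$ by $D\Theta^{1/2},\Theta^{1/2}b,\Theta^{1/2}d,\Theta^{-1/2}\gamma$. This preserves the cones, the velocities, and the values of $f$, and it turns (2) into the same iteration with $\Theta=I$.

Put $\rho(s)=\operatorname{dist}(s,\Upsilon^*)$. We use three properties.

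**P1** $x=\Pi(y)$ if and only if $x\in\Upsilon$, $x-y\in\Upsilon^*$, and $x^T(x-y)=0$.

**P2** $\rho(s)=|\Pi(-s)|$, and $-\gamma^Ts\le\gamma^T\Pi(-s)$ for $\gamma\in\Upsilon$.

**P3** For a contact, $\operatorname{dist}(s^i,\Upsilon^{i*})\ge\max(-s_n^i,0)$, with equality if the tangential components vanish. For a joint, the distance is $|s^i|$.

The first two express Moreau's decomposition [7]. The third holds because the dual cone of a contact contains the normal half-axis and lies in $\{s_n\ge0\}$. In particular, $\rho(b)=P(q^l)$.

Our smoothness assumptions are the following.

**A1** The first and second derivatives of each $\Phi^i$ are bounded, and $\Gamma$ is bounded.

**A2** Each $\theta_i$ is a Lipschitz function of $q$, bounded above and away from zero.

**A3** $v^Tf_t\le F|v|$ for a constant $F$, and $f_t$ is bounded on sets where $v$ is bounded.

### 3.1 The energy test

Let $0<c_0\le c$. We say that $\gamma\in\Upsilon$ *passes the test* $(c_0,c)$ if
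$$2f(\gamma)+\frac{|\gamma|^2}{c_0}+c\,\rho(N\gamma+d)^2\le0. \tag{3}$$
In form, this resembles Nesterov's excessive gap condition [14]. We define
$$E^l=\big(|v^l|^2+c_0P(q^l)^2\big)^{1/2}.$$
Thus $\frac12(E^l)^2$ is the kinetic energy plus the energy of penalty springs with stiffnesses $c_0\theta_i/h^2$.

**Theorem 1** *Assume that the impulse passes the test $(c_0,c)$ at every step.*

*(a) Suppose that the $\theta_i$ are constant, the gap functions are convex, the joint functions are affine, and no inactive contact is penetrated at the end of a step. Then $E^{l+1}\le E^l+h|f_t|$ for every $h>0$.*

*(b) Under A1–A3, the scheme is stable.*

*(c) Under A1–A3, if $c_0<c$, then for every $V$ and every $t_{\rm end}$ there are $C$ and $h_0>0$ such that*
$$E^l\le E^0+Flh+C\sqrt h\qquad\text{for } E^0\le V,\ h\le h_0,\ lh\le t_{\rm end}.$$

The gap functions of spheres among fixed flat walls are convex, as (a) requires.

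*Proof* From (1), $|v^{l+1}|^2-|\tilde v|^2=2f(\gamma)-2\gamma^Tb$. By P2,
$$-2\gamma^Tb\le 2|\gamma|\rho(b)\le|\gamma|^2/c_0+c_0\rho(b)^2 .$$
Together with (3), this gives
$$|v^{l+1}|^2+c\,\rho(s)^2\le|\tilde v|^2+c_0P(q^l)^2. \tag{4}$$
The normal components of the residual are
$$s_n^i=\frac{\sqrt{\theta_i}}h\Big(\Phi^i(q^l)+\nabla\Phi^i(q^l)^T(q^{l+1}-q^l)\Big). \tag{5}$$
In case (a), convexity and P3 give $P(q^{l+1})\le\rho(s)$. The claim follows from (4) and the triangle inequality.

For (b) and (c), suppose that $E^l\le R$ and $h\le1$. Let $C$ denote constants that may depend on $R$ but not on $h$ or $l$. By (4) and A3,
$$|v^{l+1}|^2+c\,\rho(s)^2\le(E^l+hF)^2+Ch^2. \tag{6}$$
Hence $v^{l+1}$ and $\rho(s)$ are bounded, and $|q^{l+1}-q^l|\le Ch$. For small $h$, the inactive contacts therefore stay open. Each $\theta_i$ changes by a factor $1+O(h)$, and the bracket in (5) differs from $\Phi^i(q^{l+1})$ by $O(h^2)$. It follows that
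$$P(q^{l+1})\le\rho(s)+Ch. \tag{7}$$
Thus $(E^{l+1})^2\le(E^l)^2+Ch$. Take $R^2$ to exceed the bound on $(E^0)^2$ by one. Induction proves (b) with $t_{\rm end}=1/C$.

If $c_0<c$, Young's inequality turns (7) into $c_0P(q^{l+1})^2\le c\rho(s)^2+Ch^2$. Then (6) gives $(E^{l+1})^2\le(E^l+hF)^2+Ch^2$. By induction, $E^l\le E^0+Flh+h\sqrt{Cl}$ as long as the earlier values are at most $R$. Choose $R=V+Ft_{\rm end}+1$ and $h_0\le1/(Ct_{\rm end})$ to obtain (c). □

### 3.2 Cold-started Jacobi sweeps

We index the iterates by the number of sweeps that remain. Put $u_{r+1}=u_r=0$, and for $j=r,\dots,1$ compute
$$y_j=u_j+\beta_j(u_j-u_{j+1}),\qquad u_{j-1}=\Pi(y_j-Ny_j-d). \tag{8}$$
The output is $\gamma=u_0$. With $\beta_j=0$, this is $r$ Jacobi sweeps.

**Theorem 2** *Assume that $\|N\|\le1$ in the scaled variables, and take either*
$$\beta_j=0,\quad c=r,\qquad\text{or}\qquad \beta_j=\frac{j-1}{j+2},\quad c=\frac{r^2+5r+2}{8}.$$
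*Then, for every $d$, the output of (8) satisfies*
$$2f(\gamma)+\frac{|\gamma|^2}{c}+c\,\rho(s)^2+\sigma|D\gamma|^2\le0. \tag{9}$$
*Here $\sigma\ge0$ depends only on $r$ and the choice of $\beta_j$, and $\sigma>0$ for $r\ge2$.*

The second choice runs Nesterov's coefficients backward. This reversal, and the reciprocal weights in the proof, come from methods for making gradients small [9,10,11]. Those methods bound the last gradient by the decrease of the objective. Here the same decrease must also bound the displacement $|\gamma|$, and the two coefficients must have product at least one, since otherwise (4) would allow the stored energy to grow geometrically.

*Proof* Put $Q=I-N$, so that $0\preceq Q\preceq I$. Write $[x,y]=x^TQy$ and $|x|_Q^2=[x,x]$. Let
$$\Delta_j=u_j-u_{j-1},\qquad \xi_j=y_j-u_{j-1}=\Delta_j-\beta_j\Delta_{j+1}.$$
By P1, the vector $Nu_{j-1}+d-Q\xi_j$ belongs to $\Upsilon^*$ and is orthogonal to $u_{j-1}$. Therefore $\rho(s)\le|Q\xi_1|\le|\xi_1|_Q$, and for all $u\in\Upsilon$,
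$$f(u)\ge f(u_{j-1})+[\xi_j,u-u_{j-1}]+\tfrac12|D(u-u_{j-1})|^2. \tag{10}$$

Define weights by $a_{r+1}=0$ and $a_j=1+\beta_ja_{j+1}$. Put $A_0=0$, $A_j=a_1+\dots+a_j$, and $m_j=\beta_jA_{j+1}$. Note that $m_1=0$. We claim that
$$A_r=c,\qquad m_{j-1}+m_j\le2A_{j-1}\quad(2\le j\le r). \tag{11}$$
This is immediate for the first choice. For the second, substitution in the recursion verifies
$$a_j=\frac{j+1}2\Big(1-\frac{j(j-1)}{r(r+1)}\Big),\qquad 1\le j\le r+1,$$
and summation gives $A_r=c$. Since $a_j/(j+1)$ decreases, so does its weighted average $2A_j/(j(j+3))$. Hence
$$\begin{aligned}\frac{m_{j-1}+m_j}{A_{j-1}}&\le\frac{(j-2)j(j+3)}{(j^2-1)(j+2)}+\frac{(j+1)(j+4)}{(j+2)^2}\\&=2-\frac1{j+2}\Big(\frac{j^2+5j-2}{j^2-1}-\frac j{j+2}\Big)\le2 ,\end{aligned}$$
which proves (11).

For $1\le j\le r$, put
$$x_j=\frac{u_j-u_0}{A_j},\qquad e_j=\frac{f(u_j)-f(u_0)}{A_j},\qquad \pi_j=x_j-x_{j-1},$$
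with $x_0=0$, $e_0=0$, and $\pi_{r+1}=0$. Take (10) at $u=u_j$ with weight $1/A_j$. For $j\ge2$, add (10) at $u=u_0$ with weight $1/A_{j-1}-1/A_j$, dropping its last term. The result is
$$e_j-e_{j-1}\ge[\xi_j,\pi_j]+\frac{|D\Delta_j|^2}{2A_j}. \tag{12}$$

We have $\Delta_j=a_jx_j+A_{j-1}\pi_j$ and $\Delta_{j+1}=a_{j+1}x_j+A_{j+1}\pi_{j+1}$, so
$$\xi_j=x_j+A_{j-1}\pi_j-m_j\pi_{j+1}.$$
In particular, $\xi_1=\pi_1$. Using the identity $2\sum_j[x_j,\pi_j]=|x_r|_Q^2+\sum_j|\pi_j|_Q^2$ and then (11), we obtain
$$\begin{aligned}2\sum_{j=1}^r[\xi_j,\pi_j]&\ge|x_r|_Q^2+|\pi_1|_Q^2+\sum_{j=2}^r(1+2A_{j-1}-m_{j-1}-m_j)|\pi_j|_Q^2\\&\ge|x_r|_Q^2+|\xi_1|_Q^2 .\end{aligned}$$

Finally, $x_r=-\gamma/c$, $e_r=-f(\gamma)/c$, and $\sum_j\Delta_j=-\gamma$. Summing (12) and applying the Cauchy–Schwarz inequality gives
$$-\frac{2f(\gamma)}c\ge\frac{|\gamma|^2-|D\gamma|^2}{c^2}+\rho(s)^2+\frac{|D\gamma|^2}{A_1+\dots+A_r}.$$
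This is (9) with $\sigma=c/(A_1+\dots+A_r)-1/c$. Since $a_j\ge1$ for $j\le r$, we have $A_1+\dots+A_r\le rc\le c^2$, and the first inequality is strict for $r\ge2$. □

**Corollary 1** *Suppose that either method of Theorem 2 is used with any fixed $r\ge1$, and that $\|N\|\le1$ at every step. Then Theorem 1(a,b) applies with $c_0=c$, for all friction coefficients and without pointedness. If $r\ge2$ and $\kappa\le\bar\kappa$ at every step, Theorem 1(c) applies with $1/c_0=1/c+\sigma/\bar\kappa$.*

*Proof* Drop the last term of (9), or bound it below by $\sigma|\gamma|^2/\bar\kappa$. □

The order $r^2$ cannot be improved.

**Proposition 1** *Consider a solver that forms its output from $d$ by linear combinations, projections $\Pi$, and at most $r-1$ multiplications by $N$, as (8) does. If it passes the test $(c_0,c)$ on all problems with $\|N\|\le1$, then $c\le4(r+1)^2$.*

*Proof* Stack $n=r+1$ touching unit masses on a floor, restrict them to vertical motion, and give all of them the velocity $-1$. Take $\theta_i=1/4$, so that $\|N\|\le1$. The matrix $N$ is tridiagonal, and $d$ is supported on the lowest contact. The output therefore vanishes at the highest contact, and the top mass keeps its velocity.

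The $n$ relative velocities thus sum to $-1$, which gives $\rho(s)^2\ge1/(4n)$. Since $b=0$, we also have $2f(\gamma)=|v^{l+1}|^2-|\tilde v|^2\ge-n$. Now (3) gives $c\le4n^2$. □

### 3.3 A stopping rule for the other sweeps

Consider any of the three sweeps, and put $W=I+K$. We assume the matrix form of the descent condition in [3]:
$$x^T(W-N/2)x\ge\eta|x|^2\quad\text{for all }x,\ \text{with }\eta>0. \tag{13}$$
Let $\chi=\max(1,\|N-W\|^2/\eta)$. The same constants apply to $W^T$.

**Theorem 3** *Assume (13), $\kappa<\infty$, and $c\ge16\kappa$. Start the sweeps from any point of $\Upsilon$ at which $f\le0$. Then one of the first $\lceil5\chi c\rceil$ iterates passes the test $(c,2c)$. So does every iterate with index at least $1+5\chi c(18\chi\kappa+1)$.*

*Proof* Pointedness makes $f$ coercive on $\Upsilon$. Let $\gamma_*$ be a minimizer and put $U=-f(\gamma_*)$. The optimality conditions give
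$$|D\gamma_*|^2=2U,\qquad f(\gamma)+U\ge\tfrac12|D(\gamma-\gamma_*)|^2\quad(\gamma\in\Upsilon).$$
If $f(\gamma)\le0$, it follows that $|D\gamma|^2\le8U$, and therefore
$$|\gamma|^2\le8\kappa U,\qquad|\gamma-\gamma_*|^2\le18\kappa U. \tag{14}$$

For one application of (2), let $\Delta=\gamma^+-\gamma$ and $\xi=(N-W)\Delta$, and let $s^+$ be the residual of $\gamma^+$. By P1, $s^+-\xi$ belongs to $\Upsilon^*$ and is orthogonal to $\gamma^+$. Consequently
$$\rho(s^+)\le|\xi|,\qquad f(\gamma^+)+U\le\xi^T(\gamma^+-\gamma_*),$$
$$f(\gamma)-f(\gamma^+)\ge\Delta^T(W-N/2)\Delta\ge|\xi|^2/\chi .$$
Let $e_k$ be the value of $f+U$ after $k$ sweeps, and let $\xi_k$ belong to the last application of (2) in sweep $k$. Then
$$e_0\le U,\qquad|\xi_k|^2\le\chi(e_{k-1}-e_k),\qquad e_k^2\le18\kappa U|\xi_k|^2. \tag{15}$$

Suppose that $|\xi_k|^2\le U/(5c)$. Then $e_k\le U/2$. By (14), the left side of the test is at most $-U+U/2+2U/5\le0$, so iterate $k$ passes. Summing the middle inequality in (15) shows that such an index exists with $k\le\lceil5\chi c\rceil$.

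For the last claim we use the usual recursion for descent methods [4]. By (15), $e_k^2\le18\chi\kappa U(e_{k-1}-e_k)$. While $e_k>0$, this implies
$$\frac1{e_k}\ge\frac1{e_{k-1}}+\frac1{(18\chi\kappa+1)U}.$$
Hence $|\xi_{k+1}|^2\le\chi e_k\le\chi(18\chi\kappa+1)U/k$, which is at most $U/(5c)$ in the stated range. □

If $\kappa$ and $\chi$ are uniform bounds over the steps, take $c=16\kappa$. For fixed $\chi$, Theorem 1 then applies with $O(\kappa)$ sweeps per step when the test is monitored, and with a fixed count of order $\kappa^2$ when it is not. Neither count depends on $h$.

## 4 Instability with a Fixed Number of Sweeps

We return to the unscaled variables.

### 4.1 Growing modes

Let $\bar q$ be a position at which all $\Phi^i$ vanish, and suppose that $D$, $\Theta$, $\Gamma$, and $\nabla\Phi^i$ are continuous near $\bar q$. Let $I_n$ be the projector onto the normal and joint components, and put $I_t=I-I_n$. The *frozen scheme* uses $D$ and $\Theta$ at $\bar q$, has no force, and is given by
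$$b=I_nD^T\zeta^l,\qquad v^{l+1}=v^l+D\gamma^{l+1},\qquad\zeta^{l+1}=\zeta^l+v^{l+1}.$$

**Lemma 1** *Assume A3. If the frozen scheme with $r$ sweeps has a run with unbounded velocities, then the scheme (1) with $r$ sweeps blows up.*

*Proof* Start (1) at $q^0=\bar q+h\Gamma(\bar q)\zeta^0$, with the same $v^0$ and $\gamma^0$. The output of $r$ sweeps is continuous in the data. By induction on $l$, as $h\to0$ the vector $(q^l-\bar q)/h$ tends to $\Gamma(\bar q)\zeta^l$, and $v^l,\gamma^l$ tend to their frozen values.

The frozen scheme is positively homogeneous. We can therefore scale the initial data to be arbitrarily small, then choose $l$ so that the frozen velocity is arbitrarily large, and finally choose $h$ small. □

Without the projection, a sweep adds $-W^{-1}s$ to the impulse and multiplies the residual $s$ by
$$T=I-NW^{-1}.$$
For Jacobi and forward sweeps, $W=W_1:=\Theta^{-1}+K$. For symmetric sweeps, $W=W_1H^{-1}W_1^T$, where $H=W_1+W_1^T-N$.

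Set $k=1$ for a cold start and $k=2$ for a warm start, and define
$$\Lambda(w)=I-w^{k+1}I_n-w^kI_t .$$

**Lemma 2** *Suppose that $\Lambda(w)T^r\hat d=\hat d$ for a complex number $w\ne0,1$. Put $z=1/(1-w)$ and $g=-W^{-1}\sum_{j=0}^{r-1}T^j\hat d$. Then*
$$\gamma^l=z^lw^{1-k}g,\qquad v^l=z^lw^{-k}Dg,\qquad\zeta^l=z^lw^{-k-1}Dg$$
*is a run of the frozen scheme without projections. The sweeps that produce $\gamma^l$ start with the residual $z^l\hat d$.*

*Proof* The updates of $v$ and $\zeta$ hold because $z^l-z^{l-1}=wz^l$. Also, $Ng=T^r\hat d-\hat d=(I-\Lambda)T^r\hat d$. The residual of $\gamma^l$ is therefore
$$I_nD^T\zeta^l+I_tD^Tv^l=z^l(I-\Lambda)^{-1}Ng=z^lT^r\hat d .$$
For either value of $k$, the starting impulse is $\gamma^l-z^lg$. Its residual is $z^l(T^r\hat d-Ng)=z^l\hat d$, so $r$ sweeps add $z^lg$ to it, as required. □

### 4.2 Warm-started Jacobi sweeps

**Theorem 4** *Assume A3, and suppose that the constraints are joints and $D(\bar q)$ has independent columns. If $\kappa(\bar q)>2r$, the scheme with $r$ warm-started Jacobi sweeps blows up.*

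*Proof* Here $I_t=0$, and $T=I-N\Theta$ has the eigenvalue $\tau=1-1/\kappa$. Bernoulli's inequality gives $1/2<\tau^r<1$. Let $\hat d$ be an eigenvector, and put
$$w=ae^{i\pi/3},\qquad a=(\tau^{-r}-1)^{1/3}\in(0,1). \tag{16}$$
Then $(1-w^3)\tau^r=1$ and $|1-w|^2=1-a+a^2<1$. Lemma 2 applies with $|z|>1$, and $Dg\neq0$ because $Ng=(\tau^r-1)\hat d$. The projection is the identity, so the real or the imaginary part of the mode is an unbounded run. Lemma 1 completes the proof. □

### 4.3 Gauss–Seidel sweeps

Gauss–Seidel sweeps can fail without joints and without a warm start. In the next example, the unfinished iteration returns a friction impulse that points along the sliding velocity. This drives a body deeper between two walls, which increases the next impulse.

**Theorem 5** *Fix $\mu>0$ and $0<\omega\le1$. Choose forward or symmetric sweeps with the trace rule, and a cold or a warm start. There are a constant $C$ and a family of systems with the following properties.*

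*(a) Each system is a homogeneous triangular plate with two suitably numbered contacts, one frictionless and one with coefficient $\mu$.*

*(b) Condition (13) holds, and $\kappa$ is finite and takes arbitrarily large values.*

*(c) The scheme with $r\ge1$ sweeps blows up whenever $\kappa\ge Cr$.*

*Proof* **The system.** Take a thin plate of unit mass with vertices
$$(-1,p+\delta),\qquad(1,p),\qquad(0,-2p-\delta).$$
We will choose $p\in(0,1]$, then an angle $\alpha>0$, and let $\delta>0$ vary near zero. The centroid is the origin. At $\delta=0$, the moment of inertia about the axis normal to the plate is $J=(1+3p^2)/6$.

The first vertex touches the frictionless wall $x=-1$. The second touches a rough wall with normal $(-\cos\alpha,-\sin\alpha)$. No force is applied. Motions that start in the plane remain in it, so we use three impulse components: along $(1,0)$ at the first vertex, and along $(-1,0)$ and $(0,1)$ at the second. Then
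$$D=\begin{pmatrix}1&-1&0\\0&0&1\\-(p+\delta)/\sqrt J&p/\sqrt J&1/\sqrt J\end{pmatrix},\qquad|\det D|=\frac{\delta}{\sqrt J}.$$
In the last two components, the normal of the rough contact is $(\cos\alpha,-\sin\alpha)$ and its tangent is $t=(\sin\alpha,\cos\alpha)$. This rotation of the contact frame does not change (2), because $\Theta$ is scalar on each block.

At $\delta=0$, both three-dimensional blocks $N_{ii}$ have in-plane eigenvalues $1$ and $1+(1+p^2)/J\in[4,7]$. The out-of-plane eigenvalue at a vertex $x_i$ is $1+x_i^T\Sigma^{-1}x_i=9$, where $\Sigma=\frac1{12}\sum_jx_jx_j^T$ is the second-moment matrix of the plate. The trace rule thus gives a common value $\theta\le3/14$, and $\theta\|N_{ii}\|\le27/14<2$. Hence $H=2\Theta^{-1}-\operatorname{diag}(N_{ii})$ is positive definite for small $\delta$, which is (13).

Let $\mathcal C\subset\mathbb R^3$ be the interior of the cone of planar impulses. Put $e=(1,0)^T$ and $\bar\gamma=(1;e)$. If $\tan\alpha<\mu$, then $\bar\gamma\in\mathcal C$. We have $|D\bar\gamma|=|\det D|=\delta/\sqrt J$, and the out-of-plane friction column is orthogonal to the planar ones. It follows that $\kappa$ lies between two positive multiples of $\delta^{-2}$. This proves (b).

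**A sign condition.** Take $\delta=0$, so that $\bar\gamma$ spans $\ker N$, and put $u=W_1^{-1}W\bar\gamma$. We arrange that
$$\bar\gamma\in\mathcal C,\qquad u\in\mathcal C,\qquad\bar\gamma^TI_tW\bar\gamma<0. \tag{17}$$
The block of $N$ at the rough contact is
$$R=\begin{pmatrix}1+p^2/J&p/J\\p/J&1+1/J\end{pmatrix},$$
and its coupling to the smooth contact is $-Re$.

For forward sweeps, number the smooth contact first. Then $u=\bar\gamma$. The rough block of $W\bar\gamma$ is $\theta^{-1}e-Re$, whose second component is $-p/J<0$.

For symmetric sweeps, number the rough contact first. Then $u=H^{-1}W_1^T\bar\gamma$ has smooth component $1/(2-\theta R_{11})>0$ and rough block
$$u_R=e-(2I-\theta R)^{-1}e .$$
The rough block of $W\bar\gamma$ is $u_R/\theta$, whose second component is $-(p/J)/\det(2I-\theta R)<0$. As $p\to0$, we have $R\to\operatorname{diag}(1,7)$ and $\theta\to3\omega/17$, so $u_R$ tends to a positive multiple of $e$. Fix $p$ so small that the angle between $u_R$ and $e$ is less than $\arctan\mu$.

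The matrix $W$ does not depend on $\alpha$. For small $\alpha>0$, both inclusions in (17) hold, and the rough block of $W\bar\gamma$ has a negative component along $t$. Since $t^Te=\sin\alpha>0$, the last condition in (17) holds too.

**The spectrum of a sweep.** We use a classical argument [8]. With $d=0$, an unprojected forward or backward sweep with increment $\Delta$ decreases the Hermitian form $\gamma^*N\gamma$ by $\Delta^*H\Delta$. The decrease is strict unless $N\gamma=0$. Hence every eigenvalue of $I-W^{-1}N$ with an eigenvector outside $\ker N$ has modulus less than one. This matrix is similar to $T=T_\delta$.

At $\delta=0$, the eigenvalue $1$ has right eigenvector $\bar d=-W\bar\gamma$ and left eigenvector $\bar\gamma$. It is algebraically simple, because $\ker N$ is a line and $H\succ0$ implies $\bar\gamma^TW\bar\gamma>0$. For small $\delta>0$ it becomes a simple real eigenvalue $\tau_\delta<1$. Since $\det(I-T_\delta)=(\det D)^2/\det W$, we have $1-\tau_\delta=O(\delta^2)$.

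The spectral projector of $\tau_\delta$ is continuous in $\delta$, and the powers of the complementary part of $T_\delta$ decay geometrically, uniformly for small $\delta$. Therefore
$$\max_{0\le j\le r}\|T_\delta^j-T_0^j\|\to0\qquad\text{as } r\delta^2\to0,\ r\ge1. \tag{18}$$

**A growing mode inside the cone.** The closure $\mathcal T$ of $\{T_0^j:j\ge1\}$ is compact. Each of its members has the simple eigenvalue $1$, with eigenvectors $\bar d$ and $\bar\gamma$, and has its other eigenvalues in a fixed disc of radius less than one.

On a neighborhood of $\mathcal T$, the eigenvalue $\lambda(X)$ near $1$ is thus a smooth real function of the matrix $X$. So is its eigenvector $\hat d(X)$, normalized by $\bar\gamma^T\hat d=\bar\gamma^T\bar d$. First-order perturbation theory gives, uniformly for $X\in\mathcal T$,
$$\lambda(\Lambda(w)X)=1-w^k\,\frac{\bar\gamma^TI_tW\bar\gamma}{\bar\gamma^TW\bar\gamma}+O(w^{k+1}). \tag{19}$$

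Call a residual $s$ *admissible* if $-W^{-1}s$ and $-W_1^{-1}s$ belong to $\mathcal C$. By (17), there is a ball centered at $\bar d$ whose points are admissible for all small $\delta$. By (17), (19), and the boundedness of the powers of $T_0$, we can fix $w_0\in(0,1)$ such that:

- $\min_{X\in\mathcal T}\lambda(\Lambda(w_0)X)>1$;
- $T_0^j\hat d(\Lambda(w)X)$ lies in the concentric ball of half the radius, for all $j\ge0$, $X\in\mathcal T$, and $0\le w\le w_0$.

Now let $r\delta^2$ be small, which is ensured by $\kappa\ge Cr$ with $C$ large. By (18), $\lambda(\Lambda(w_0)T_\delta^r)>1$, whereas $\lambda(\Lambda(0)T_\delta^r)=\tau_\delta^r<1$. Hence $\lambda(\Lambda(w)T_\delta^r)=1$ for some $w\in(0,w_0)$. Let $\hat d$ be the corresponding eigenvector. By (18) again, $T_\delta^j\hat d$ is admissible for $0\le j\le r$.

Lemma 2 gives a real mode with $z>1$. In this mode every full sweep, and every forward half of a symmetric sweep, adds an element of $\mathcal C$. In particular $g\in\mathcal C$, so the starting impulse is zero or lies in $\mathcal C$. Every block update therefore lands in its cone. The projection only discards the tangential components at the smooth contact, which we have already omitted.

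The mode is thus a run of the frozen scheme with projections. Since $D$ is invertible, $Dg\ne0$, and Lemma 1 proves (c). □

## 5 Implementation

Both stable methods need only products with $D$ and $D^T$, so they keep the linear cost per sweep of [3]. We state them in unscaled variables.

**Algorithm 1 (fixed cost)**

1. Choose $\Theta$ with $\|D\Theta^{1/2}\|\le1$, and set $\gamma=\gamma_{\rm old}=0$.
2. For $j=r,\dots,1$, set
$$y=\gamma+\tfrac{j-1}{j+2}(\gamma-\gamma_{\rm old}),\qquad\gamma_{\rm old}=\gamma,\qquad\gamma=\Pi\big(y-\Theta(b+D^T(\tilde v+Dy))\big).$$
3. Advance by (1).

If each moving body takes part in at most $\nu$ active constraints, then $|D\gamma|^2\le\nu\sum_i|D^i\gamma^i|^2$. The choice $\theta_i=1/(\nu\|N_{ii}\|)$, similar to mass splitting [15], then satisfies step 1.

For $r=140$, the count used for the silo in [3], the stiffness factor is $c=2537.75$, against $140$ without momentum. Taking $r$ substeps with one sweep each, as in [12], also gives a stiffness of order $r^2/h^2$. Algorithm 1 attains this order within one subproblem.

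**Algorithm 2 (monitored sweeps)**

1. Start from the previous impulse if it lies in $\Upsilon$ and has $f\le0$. Otherwise start from zero.
2. Perform a sweep (2), and compute $s=b+D^T(\tilde v+D\gamma)$.
3. Repeat step 2 until
$$\sum_i\Big(\gamma^{i,T}(s^i+d^i)+\frac{|\gamma^i|^2}{c\,\theta_i}+2c\,\theta_i\,|\Pi_{\Upsilon^i}(-s^i)|^2\Big)\le0 .$$
4. Advance by (1).

Step 3 is the test $(c,2c)$, with $c$ fixed during the simulation. The condition $c\ge16\kappa$ serves only to guarantee termination.

## 6 Examples

### 6.1 Penetration in a column

In [3] it is left open whether the penetration grows with the number of spheres. We can answer this for a column at rest, for any solver that passes the test $(c,c)$.

In a rest state, $s=b$ and $2f(\gamma)=2\gamma^Tb-h^2|f_t|^2$. In the scaled variables, (3) and P2 give
$$|\gamma-c\,\Pi(-b)|^2\le c\,h^2|f_t|^2 .$$
This is Hooke's law with an explicit error. For a column of $n$ unit masses as in Proposition 1, under gravity $g_0$, the unscaled impulse at the floor is $nhg_0$. Hence the penetration at the floor in any rest state satisfies
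$$\Big|\varphi^1-\frac{4ng_0h^2}{c}\Big|\le2g_0h^2\sqrt{n/c}.$$
It grows linearly with $n$ at fixed $r$. To keep it of order $g_0h^2$, Jacobi needs a number of sweeps of order $n$, and Algorithm 1 a number of order $\sqrt n$.

### 6.2 A warm-started column

Consider $n$ equal solid balls of unit mass resting in a column, with only the touching contacts active. Use 140 warm-started forward sweeps from the bottom up, with the trace rule and $\omega=1$. Near the exact rest state all normal impulses are positive, so small vertical perturbations obey the frozen scheme without projections.

The normal part of $N$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. The trace rule gives $1/\theta_1=8/3$ and $1/\theta_i=16/3$ for $i>1$. The matrix $W^{-1}(W-N)$ is entrywise nonnegative. Let $\tau$ be its Perron eigenvalue and $y\ge0$ an eigenvector, so that $Ny=(1-\tau)Wy$.

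The vector with entries $\psi_i=\cos\frac{(2i-1)\pi}{4n+2}$ is positive and decreasing. It is an eigenvector of $N$ with eigenvalue $2-2\cos\frac{\pi}{2n+1}$, and $\psi^TWy\ge\frac53\psi^Ty$. Therefore
$$0<1-\tau\le\frac{3\pi^2}{5(2n+1)^2}.$$
For $n\ge17$ this gives $\tau^{140}>1/2$, and (16) provides a growing mode. Thus a column of 17 or more balls has a Lyapunov unstable rest state for every $h$. This statement is local, since contacts may open once the oscillation has grown.

## 7 Conclusions

Convergence of a contact solver does not imply stability of the integrator that truncates it. With a fixed number of sweeps, cold-started Jacobi and its momentum variant are stable under the smoothness and relaxation bounds of Section 3. Each of the other five variants blows up on systems with a pointed friction cone. For uniformly pointed cones, the energy test repairs those variants with $O(\kappa)$ sweeps, the same order as the fixed counts that can fail.

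Two questions remain. For unmonitored Gauss–Seidel sweeps with a cold start, our bounds place the worst-case count needed for stability between the orders $\kappa$ and $\kappa^2$. Also, we have bounded velocities and constraint violations, but have not identified the limits of the truncated trajectories as $h\to0$.
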